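# Diffusion bridge seen through its total count: identifiability and invisible misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cox–Ingersoll–Ross bridge describes intraday fish counts through three time-dependent coefficients. We ask whether the distribution of a single number, the total count, determines the bridge. Among positive $C^1$ coefficients it does, up to a deterministic change of clock, whenever the Feller ratio has a nonzero slope at the initial time. Among positive real-analytic coefficients, no further condition is needed. If only constant reversions are allowed, the clock is determined too. A Feller ratio that is initially constant leads to a threshold. If this plateau covers less than half of the intrinsic duration of the bridge and ends with a nonzero slope, the bridge is determined among those whose ratio is $C^1$ after its plateau. If it covers more than half, and the reversion and noise intensity are $C^1$, some nontrivial misspecification leaves the distribution of the total unchanged. Finally, for known constant reversion and noise intensity and a $C^m$ source, the minimax $L^2$ rate for estimating the Feller ratio from $M$ independent totals is $(\log M)^{-m}$.

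## 1. Introduction

### 1.1 Background

The Cox–Ingersoll–Ross (CIR) bridge is a nonnegative diffusion pinned to zero at sunrise and sunset. It was introduced to describe the number of fish passing a fixed point in a river per unit time [1]. Its coefficients have been fitted to intraday averages, variances, and autocorrelations [1,2], which requires high-resolution observations.

The quantity of interest in management is the total count. Yoshioka [3] bounded its expectation under misspecification, using the entropy penalty of Hansen and Sargent [4]. The range of its finite exponential moments was subsequently characterized through a singular Sturm–Liouville problem [5]. These studies go from the coefficients to the total. So do the classical formulas for Laplace transforms of integrated squared Bessel processes, due to Pitman and Yor [6] for constant dimension and to Carmona for time-dependent dimension (see Proposition 1.6 in [7]).

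The opposite direction appears not to have been studied, and related results are discouraging. For constant dimension, the formula in [6] involves only one spectrum of a Sturm–Liouville operator, and one spectrum is generally shared by infinitely many operators [8]. Bal and Chou [9] met this obstruction when reconstructing a diffusion from one exit-time distribution. They recover either the drift or the diffusion coefficient, provided that both are known on half of the domain. Calibration of time-dependent CIR models in finance uses a whole family of maturities [10], whereas a total count provides only one.

### 1.2 Aim and contribution

The aim of this study is to decide when the distribution of the total count determines a CIR bridge. Equivalently, we ask whether two bridges can have the same worst-case bounds in [3] at every level of ambiguity aversion.

Pinning changes the answer suggested by the results above. It forces the Feller ratio, which is half the Bessel dimension, to decay to zero, so this ratio cannot be constant. We show that the distribution of the total is encoded by the sum of the Feller ratio over the zeros of a Sturm–Liouville solution (**Proposition 1**). The jumps of this sum give the spectrum. When the ratio moves with a nonzero slope, the corners of the sum give the norming constants, which are the data missing for constant dimension.

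This leads to our main result, **Proposition 2**. In the setting of [3], with constant reversion, it states that one scalar distribution determines the reversion and two arbitrary positive $C^1$ functions, the source and the noise intensity, provided that the Feller ratio has a nonzero initial slope. Nothing needs to be known on any subinterval. **Propositions 2 and 3** also locate the threshold at which an initial plateau of the ratio destroys uniqueness. **Proposition 4** gives the statistical price of using totals when the reversion and noise intensity are known constants.

We use three classical tools: Krein's uniqueness theorem for strings [11,12], the Wronskian argument of Hochstadt and Lieberman [13], and the Gelfand–Levitan equation [14]. Zeros of solutions also serve as data in inverse nodal problems [15], where their positions are observed. Here, only one weighted sum of them is available, and the weight is unknown.

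### 1.3 Structure of this paper

**Section 2** fixes the model. **Section 3** states the results, and **Section 4** specializes them to a fitted bridge. **Section 5** lists the cases left open. All proofs are in the **Appendix**.

## 2. Diffusion bridge and its total count

### 2.1 Formulation

A *bridge* is the nonnegative solution of

$$\mathrm dX_t=\Big(a_t-\frac{r_t}{1-t}X_t\Big)\mathrm dt+\sigma_t\sqrt{\frac{r_t}{1-t}X_t}\,\mathrm dB_t,\quad 0<t<1,\qquad X_0=0. \tag{1}$$

Here, $B$ is a standard Brownian motion, and the source $a$, reversion $r$, and noise intensity $\sigma$ are positive and continuous on $[0,1]$. The solution is pathwise unique and satisfies $X_1=0$ (Section 2.1 in [3]) and $\mathbb E[X_t]\le\max a$. We set

$$S=\int_0^1X_t\,\mathrm dt,\qquad G(\psi)=-\frac1\psi\log\mathbb E\big[e^{-\psi S}\big],\quad\psi>0. \tag{2}$$

The variable $S$ is the total count. The function $G$ is the entropy-penalized lower bound of its expectation at ambiguity aversion $\psi$, denoted by $G(0,0)$ in [3]. We use the notation

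$$h_t=\frac{r_t}{1-t},\qquad b_t=\frac{\sigma_t^2h_t}{2},\qquad \phi_t=\frac{a_t}{b_t},\qquad \beta=\max_{0\le t\le1}\frac{r_t\sigma_t^2}{2}, \tag{3}$$

$$\rho_t=\exp\Big(-\int_0^th_s\,\mathrm ds\Big),\qquad p_t=\frac{\rho_t}{b_t},\qquad \ell(t)=\int_0^t\sqrt{b_s}\,\mathrm ds,\qquad L=\ell(1)<\infty. \tag{4}$$

We call $\phi$ the *Feller ratio*; it is the reciprocal of the Feller index in [2]. We call $L$ the *intrinsic duration*.

Let $[0,c]$ be the largest initial interval on which $\phi$ is constant, called the *plateau*. Typically $c=0$. We always have $c<1$, because $\phi_0>0$ and $\phi_t\to0$ as $t\to1$.

A bridge is *regular* if the restriction of $\phi$ to $[c,1)$ is $C^1$. This includes all bridges with $C^1$ coefficients. A bridge is *smooth* if $a,r,\sigma$ are $C^\infty$ on $[0,1)$. Quantities belonging to a second bridge carry a tilde.

### 2.2 Clock changes

The total cannot detect a relabeling of time. We call $\tilde X$ a *clock change* of $X$ if there is a $C^2$ bijection $\tau$ of $[0,1)$ with $\tau'>0$ such that

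$$\tilde a=(\tau')^2\,a\circ\tau,\qquad \tilde b=(\tau')^2\,b\circ\tau,\qquad \tilde h=\tau'\,h\circ\tau-\frac{\tau''}{\tau'}. \tag{5}$$

This is an equivalence relation. By Itô's formula, $\tilde X$ then has the law of the process $\tau'(t)X_{\tau(t)}$. Hence, the cumulative counts agree in law after relabeling time, and $\tilde S$ has the law of $S$. Condition (5) holds if and only if, for some constant $\gamma>0$,

$$\tilde\rho=\gamma\,\tau'\,\rho\circ\tau,\qquad \tilde p=\gamma\,\frac{p\circ\tau}{\tau'},\qquad \tilde\phi=\phi\circ\tau. \tag{6}$$

## 3. Identifiable and nonidentifiable bridges

### 3.1 Overview

For $\lambda\in\mathbb C$, let $w(\cdot,\lambda)$ be the bounded solution of

$$w(t,\lambda)=1-\lambda\int_t^1\frac1{p_s}\int_s^1\rho_u\,w(u,\lambda)\,\mathrm du\,\mathrm ds. \tag{7}$$

It solves $(pw')'=-\lambda\rho w$, where a prime denotes the time derivative. For $\lambda>0$, define the finite sum

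$$N(\lambda)=\sum_{t\in[0,1):\ w(t,\lambda)=0}\phi_t. \tag{8}$$

***Proposition 1***

*For every bridge and every $\psi>0$,*

$$G(\psi)=\int_0^\infty\frac{N(\lambda)}{\lambda(\lambda+\psi)}\,\mathrm d\lambda. \tag{9}$$

*The law of $S$, the function $N$, and the restriction of $G$ to any nonempty open interval determine one another.*

### 3.2 Identifiable case

***Proposition 2***

*Let $X$ and $\tilde X$ be bridges whose total counts have the same law. Assume one of the following:*

*(i) Both bridges are regular, $\phi'(c+)\ne0$, and $\ell(c)<L/2$.*

*(ii) Both bridges are smooth, and $\phi^{(j)}(0)\neq0$ for some $j\ge1$.*

*Then $\tilde X$ is a clock change of $X$. If, in addition, both reversions are constant or both sources are constant, then $(\tilde a,\tilde r,\tilde\sigma)=(a,r,\sigma)$.*

Apart from regularity or smoothness, nothing is assumed about $\tilde X$.

***Remark 1.*** For $C^1$ coefficients, (i) holds as soon as $\phi'(0)\ne0$. With constant reversion, this means $a'_0/a_0-2\sigma'_0/\sigma_0\ne1$, which is an open and dense condition.

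***Remark 2.*** If both bridges have real-analytic coefficients on $[0,1)$, then (ii) is automatic because $\phi$ is not constant. Two different real-analytic bridges with constant reversions therefore never have the same curve $G$, even on a short interval.

### 3.3 Nonidentifiable case

The constant $1/2$ in (i) cannot be improved.

***Proposition 3***

*Assume that $r,\sigma\in C^1([0,1])$ and $\ell(c)>L/2$. Then there is a bridge $\tilde X$, not a clock change of $X$, such that $\tilde S$ has the law of $S$ and*

$$\tilde a=a,\qquad\tilde b=b,\qquad \tilde h=h\ \text{ on }[c,1).$$

*It is regular if $X$ is regular, and smooth if $X$ is smooth. If $r$ is constant, then some clock change of $\tilde X$, again regular or smooth if $X$ is, has the same constant reversion $r$.*

***Remark 3.*** The bridge $\tilde X$ is a misspecification in the sense of [3], with Girsanov kernel $u_t=(h_t-\tilde h_t)\sqrt{X_t/(2b_t)}$. The proof allows $\sup|h-\tilde h|$ to be arbitrarily small. Since $S$ has a finite exponential moment, the Novikov condition then holds. This misspecification has positive relative entropy, but no statistic of the total count can detect it.

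### 3.4 Statistical analysis

Fix known constants $r,\sigma>0$, an integer $m\ge1$, and $A>1$. Let $\mathcal A$ be the set of sources $a\in C^m([0,1])$ with $a\ge1/A$ and $|a^{(j)}|\le A$ for $0\le j\le m$. In this setting, $\phi_t=(1-t)a_t/\beta$.

***Proposition 4***

*There are constants $C_1,C_2>0$ such that, for all large $M$,*

$$\frac{C_1}{(\log M)^m}\le\inf_{\hat\phi}\ \sup_{a\in\mathcal A}\ \mathbb E\big\|\hat\phi-\phi\big\|_{L^2(0,1)}\le\frac{C_2}{(\log M)^m}, \tag{10}$$

*where the infimum is over all estimators based on $M$ independent copies of $S$.*

The logarithm arises because the cumulants of $S$ are multiples of the moments of $\phi$, and moment inversion is severely ill-posed [16].

## 4. Application

### 4.1 Target model

Suppose that $r$ and $\sigma$ are constant. Iterating (7) shows that $w(t,\lambda)$ is a constant multiple of $x^{-r}J_r(x)$ at $x=2\sqrt{\beta\lambda(1-t)}$. If $j_{r,n}$ is the $n$th positive zero of the Bessel function $J_r$, then

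$$N(\lambda)=\sum_{n:\ \lambda_n\le\lambda}\phi_{1-\lambda_n/\lambda},\qquad \lambda_n=\frac{j_{r,n}^2}{2r\sigma^2}. \tag{11}$$

We consider the values $a=0.03673$, $r=0.7100$, and $\sigma=0.7252$ used for the Nagara River in [3]. The data there are normalized by each day's total, so the discussion below concerns the fitted model and is not a new data analysis.

### 4.2 Results and discussion

The function $N$ has jumps of size $\phi_0\approx0.197$ at $\lambda_1\approx15.8$, $\lambda_2\approx58.2$, $\lambda_3\approx127$, and so on. The first value agrees with the numerical divergence reported in [3]. Between the first two jumps, (11) has a single term, so $N$ directly displays the Feller ratio over the first 73% of the day.

Because $\phi'(0)=-\phi_0\ne0$, **Proposition 2** applies. Every regular bridge with the same distribution of the total is a clock change of the fitted one, and no other regular bridge with constant reversion has this distribution. In particular, within that class, an error in the noise intensity cannot be hidden by adjusting the source and reversion.

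To see the threshold, keep $r$ and $\sigma$ and take $a_t=a_0/(1-\min\{t,c\})$. The plateau is $[0,c]$, and $\ell(c)/L=1-\sqrt{1-c}$. This bridge is determined among regular bridges with constant reversion if $c<3/4$, and it is not determined if $c>3/4$.

Finally, **Proposition 4** shows that identifiability does not make high-resolution data redundant. Over the class $\mathcal A$, a worst-case error $\delta$ requires a number of days exponential in $\delta^{-1/m}$.

## 5. Conclusion

Under the assumptions of **Proposition 2**, the distribution of the total count determines the entire CIR bridge up to its clock. A long plateau of the Feller ratio permits invisible misspecifications.

We have not settled the borderline $\ell(c)=L/2$, or the case in which a smooth ratio leaves a short or trivial plateau with all derivatives vanishing. Our uniqueness statements also exclude nonregular competitors and coefficients that vanish or explode at sunrise, such as those in [2].

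## Appendix

A dot denotes $\partial/\partial\lambda$, and $C$ denotes constants that may change between occurrences. We use the theorems of Hadamard, Jensen, and Phragmén–Lindelöf and the partial-fraction expansion of meromorphic Herglotz functions (see [17]). We also use the following special case of Krein's theorem [11,12].

**Krein's uniqueness theorem.** *Let $\mu$ be positive and continuous on $[0,D)$, where $0<D\le\infty$, and bounded if $D<\infty$. For $z>0$, let $u$ be a positive solution of $u''=z\mu u$ on $[0,D)$ that is bounded if $D=\infty$ and tends to zero at $D$ if $D<\infty$. Then the function $z\mapsto u(0)/u'(0)$ determines $D$ and $\mu$.*

***Lemma 1***

*For $0\le t<1$, the function $w(t,\cdot)$ is entire, and*

$$|w(t,\lambda)|\le e^{2\sqrt{\beta(1-t)|\lambda|}},\qquad |w'(t,\lambda)|\le\beta|\lambda|\sup_{s\ge t}|w(s,\lambda)|, \tag{12}$$

$$w(t,\lambda)=\prod_{n\ge1}\Big(1-\frac{\lambda}{\lambda_n(t)}\Big),\qquad0<\lambda_1(t)<\lambda_2(t)<\cdots. \tag{13}$$

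*Each $\lambda_n(\cdot)$ is $C^1$, has a positive derivative, and tends to infinity as $t\to1$. It is $C^\infty$ for a smooth bridge. Moreover,*

$$\frac{w'(t,\lambda)}{w(t,\lambda)}=\sum_{n\ge1}\frac{\lambda\,\lambda_n'(t)}{\lambda_n(t)\,(\lambda_n(t)-\lambda)}. \tag{14}$$

***Proof of Lemma 1***

For $u\ge s$, we have $\rho_u/p_s\le\beta/(1-s)$. Iterating (7) therefore gives $w=\sum_{j\ge0}(-\lambda)^j\omega_j(t)$ with $0<\omega_j(t)\le(\beta(1-t))^j/(j!)^2$. The bounds (12) follow. In particular, $w(t,\cdot)$ has order at most $1/2$ and is not a polynomial.

Since $pw'\to0$ as $t\to1$, integration of the differential equation gives

$$p_t\big[w'(t,\lambda)w(t,\zeta)-w(t,\lambda)w'(t,\zeta)\big]=(\lambda-\zeta)\int_t^1\rho_s\,w(s,\lambda)w(s,\zeta)\,\mathrm ds. \tag{15}$$

Taking $\zeta=\bar\lambda$ shows that the zeros of $w(t,\cdot)$ are real. They are positive because $w\ge1$ for $\lambda\le0$. Letting $\zeta\to\lambda$ at a zero gives

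$$-p_t\,w'(t,\lambda)\,\dot w(t,\lambda)=\int_t^1\rho_s\,w(s,\lambda)^2\,\mathrm ds>0. \tag{16}$$

Thus, the zeros are simple, and Hadamard's theorem gives (13). The ordered zeros are continuous in $t$ by Rouché's theorem. The implicit function theorem gives their regularity, with $\lambda_n'=-w'/\dot w>0$. They tend to infinity as $t\to1$ because $\sum_n1/\lambda_n(t)=\omega_1(t)\le\beta(1-t)$.

By (15), $w'/w$ is a meromorphic Herglotz function of $\lambda$. It vanishes at $0$ and has residue $-\lambda_n'(t)$ at $\lambda_n(t)$. Hence, it equals the right side of (14) plus $\alpha\lambda$, where

$$\alpha=\lim_{z\to\infty}\frac1{p_t}\int_t^1\rho_s\frac{w(s,-z)}{w(t,-z)}\,\mathrm ds.$$

The function $w(\cdot,-z)$ is positive and decreasing. For $s>t$, equation (7) therefore gives

$$\frac{w(t,-z)}{w(s,-z)}\ge1+z\int_t^s\frac1{p_u}\int_u^s\rho_v\,\mathrm dv\,\mathrm du.$$

By dominated convergence, $\alpha=0$. □

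Let $t_n:[\lambda_n(0),\infty)\to[0,1)$ be the inverse of $\lambda_n(\cdot)$. The zeros of $w(\cdot,\lambda)$ are the points $t_1(\lambda)>t_2(\lambda)>\cdots$, for those indices at which they are defined. The number of zeros in $[t,1)$ is $\nu_t(\lambda)=\#\{n:\lambda_n(t)\le\lambda\}$.

***Lemma 2***

*Let $y(\cdot,\lambda)$ solve $(py')'=-\lambda\rho y$ with $y(0)=0$ and $(py')(0)=1$. For $T<1$, $\epsilon>0$, and $k\in\mathbb C$,*

$$|y(T,k^2)|+|(py')(T,k^2)|\le C_{\epsilon,T}\,e^{\ell(T)|\operatorname{Im}k|+\epsilon|k|}. \tag{17}$$

*For each $t<1$, as the real variables $\lambda$ and $|\xi|$ tend to infinity,*

$$\nu_t(\lambda)\sim\frac{L-\ell(t)}\pi\sqrt\lambda,\qquad\log|w(t,i\xi)|\sim(L-\ell(t))\sqrt{|\xi|/2}. \tag{18}$$

***Proof of Lemma 2***

Choose a positive $C^1$ function $q$ on $[0,T]$ so close to $\sqrt{p\rho}$ that $q/p$ and $\rho/q$ are within $\epsilon$ of $\sqrt b$. For any solution $y$ with $\lambda=k^2$, the vector $Y=(kqy,\,py')^\top$ satisfies

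$$Y'=\left[k\sqrt b\begin{pmatrix}0&1\\-1&0\end{pmatrix}+E\right]Y,\qquad\|E\|\le\epsilon|k|+|q'/q|. \tag{19}$$

The Hermitian part of the first term has norm $\sqrt b\,|\operatorname{Im}k|$. Gronwall's inequality gives (17) for $|k|\ge1$, and bounded $k$ is covered by continuity.

For real $k>0$, the vector $Y$ rotates with angular speed $k\sqrt b+O(\epsilon k+C_{\epsilon,T})$ and crosses the line $Y_1=0$ in only one direction. Thus, $w(\cdot,k^2)$ has $k(\ell(T)-\ell(t))/\pi+o(k)$ zeros in $[t,T)$. The remaining zeros are controlled by (12) and (13):

$$2^{\nu_T(k^2)}\le w(T,-k^2)\le e^{2k\sqrt{\beta(1-T)}}.$$

Letting $k\to\infty$ and then $T\to1$ proves the first part of (18). The second part follows by dominated convergence from

$$\log|w(t,i\xi)|=\int_0^\infty\frac{\xi^2\,\nu_t(u)}{u(u^2+\xi^2)}\,\mathrm du,\qquad\int_0^\infty\frac{\mathrm du}{\sqrt u\,(1+u^2)}=\frac\pi{\sqrt2}.$$

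□

***Proof of Proposition 1***

We first adapt the classical Laplace transform formula [6,7] to the singular endpoint. Set $v_t=-w'(t,-\psi)/(b_tw(t,-\psi))$. By (7), we have $0\le v_t\le\psi(1-t)$, and differentiation gives $v'=hv+bv^2-\psi$. For constant $r$, this is Eq. (19) of [3] for $v/\psi$. By Itô's formula,

$$\exp\Big(-\psi\int_0^tX_s\,\mathrm ds-v_tX_t-\int_t^1a_sv_s\,\mathrm ds\Big)$$

is a bounded local martingale on $[0,1)$, and hence a martingale. Since $\mathbb E[v_tX_t]\to0$ as $t\to1$, we obtain from (14) that

$$-\log\mathbb E[e^{-\psi S}]=\int_0^1a_tv_t\,\mathrm dt=\sum_n\int_0^1\phi_t\,\frac{\psi\,\lambda_n'(t)}{\lambda_n(t)(\lambda_n(t)+\psi)}\,\mathrm dt. \tag{20}$$

All terms are nonnegative. Substituting $\lambda=\lambda_n(t)$ in the $n$th integral gives (9).

The function $G$ is analytic, so its restriction to an interval determines it and the law of $S$. Stieltjes inversion determines $N$ almost everywhere, and hence everywhere because $N$ is right-continuous. □

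The right side of (9) is analytic outside $(-\infty,-\lambda_1(0)]$. The Laplace transform of a positive measure is singular at its abscissa of convergence, so $\mathbb E[e^{\lambda S}]<\infty$ for $\lambda<\lambda_1(0)$ (compare Lemma 1 in [5]).

***Proof of Proposition 2***

By **Proposition 1**, $N=\tilde N$. The proof has six steps.

***Step 1. Jumps***

Set $g_n(\lambda)=\phi_{t_n(\lambda)}-\phi_0$ for $\lambda\ge\lambda_n(c)$, and $g_n(\lambda)=0$ otherwise. Because $\phi=\phi_0$ on $[0,c]$,

$$N=\phi_0\,\nu_0+N_*,\qquad N_*=\sum_ng_n. \tag{21}$$

The sum is locally finite, and each $g_n$ is continuous. Thus, $N$ jumps exactly at the points $\lambda_n(0)$, each time by $\phi_0$. It follows that $\tilde\lambda_n(0)=\lambda_n(0)$ for all $n$, $\tilde\phi_0=\phi_0$, and $\tilde N_*=N_*$.

***Step 2. Corners***

We claim that there is $\theta>0$, independent of $n$, such that

$$\tilde\lambda_n(\tilde c)=\lambda_n(c),\qquad\tilde\lambda_n'(\tilde c)=\theta\,\lambda_n'(c),\qquad n\ge1. \tag{22}$$

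In case (i), $g_n$ is $C^1$ except at $\lambda_n(c)$, where its derivative jumps by $\phi'(c+)/\lambda_n'(c)\neq0$. These points are distinct for different $n$, so the jumps cannot cancel in $N_*$. The same description applies to $\tilde N_*$, and $\tilde\phi'(\tilde c+)\ne0$ because otherwise $\tilde N_*$ would be $C^1$. Comparing the positions and sizes of the jumps gives (22).

In case (ii), $c=0$. Take the smallest $j\geq1$ with $\phi^{(j)}(0)\ne0$. Then $N_*$ is $C^{j-1}$, it is smooth away from the points $\lambda_n(0)$, and its $j$th derivative jumps at $\lambda_n(0)$ by $\phi^{(j)}(0)/\lambda_n'(0)^j$. If all derivatives of $\tilde\phi$ of positive order vanished at $0$, then $\tilde N_*$ would be $C^\infty$. Hence, $\tilde c=0$, and the first nonzero derivative of $\tilde\phi$ at $0$ also has order $j$. Comparing jumps and taking positive $j$th roots gives (22).

Now set $\gamma=\theta\tilde p_{\tilde c}/p_c$. By (13), (14), and (22),

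$$\tilde w(\tilde c,\lambda)=w(c,\lambda),\qquad(\tilde p\tilde w')(\tilde c,\lambda)=\gamma\,(pw')(c,\lambda),\qquad\lambda\in\mathbb C. \tag{23}$$

***Step 3. After the plateau***

Introduce the coordinates

$$x(t)=\int_c^t\frac{\mathrm ds}{\gamma p_s},\qquad\tilde x(t)=\int_{\tilde c}^t\frac{\mathrm ds}{\tilde p_s}.$$

Both tend to infinity as $t\to1$, since $1/p\ge b$ and $b$ is not integrable. In the coordinate $x$, the function $w(\cdot,-z)$ is a positive bounded solution of $u''=z\mu u$ with $\mu=\gamma^2p\rho$. In the coordinate $\tilde x$, the same holds for $\tilde w(\cdot,-z)$ with $\tilde\mu=\tilde p\tilde\rho$.

By (23) and Krein's theorem, $\mu=\tilde\mu$ on $[0,\infty)$. The map $\tau=x^{-1}\circ\tilde x$ satisfies $\tau'=\gamma\,(p\circ\tau)/\tilde p$. Together with $\mu=\tilde\mu$, this gives the first two identities of (6) on $[\tilde c,1)$.

***Step 4. On the plateau***

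The two spectra at time $0$ agree, as do those at times $c$ and $\tilde c$. By (18), $\tilde L=L$ and $\tilde\ell(\tilde c)=\ell(c)$. In particular, $c=0$ implies $\tilde c=0$.

Suppose that $c>0$, so that (i) holds. Following [13], consider the entire function

$$\Phi(\lambda)=\gamma\,(py')(c,\lambda)\,\tilde y(\tilde c,\lambda)-y(c,\lambda)\,(\tilde p\tilde y')(\tilde c,\lambda),$$

where $y$ and $\tilde y$ are as in **Lemma 2**. At $\lambda=\lambda_n(0)$, the solutions $y$ and $\tilde y$ are multiples of $w$ and $\tilde w$, respectively. Hence, $\Phi(\lambda_n(0))=0$ by (23).

Assume that $\Phi\not\equiv0$. The average of $|\operatorname{Im}\sqrt\lambda|$ over $|\lambda|=R$ is $2\sqrt R/\pi$. Jensen's formula, (17), and (18) then yield

$$\Big(\frac{2L}\pi+o(1)\Big)\sqrt R=\int_0^R\frac{\nu_0(u)}u\,\mathrm du\le\Big(\frac{4\ell(c)}\pi+o(1)\Big)\sqrt R,\qquad R\to\infty.$$

This contradicts $\ell(c)<L/2$, so $\Phi\equiv0$.

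We can now apply Krein's theorem on finite intervals, in the coordinates $-x$ and $-\tilde x$, to $y(\cdot,-z)$ and $\tilde y(\cdot,-z)$. It gives $x(0)=\tilde x(0)$ and $\mu=\tilde\mu$ on $[x(0),0]$.

Thus, whether or not $c>0$, the map $\tau=x^{-1}\circ\tilde x$ is a $C^1$ bijection of $[0,1)$, and the first two identities of (6) hold everywhere. The identity $\tau'=\tilde\rho/(\gamma\,\rho\circ\tau)$ shows that $\tau$ is $C^2$.

***Step 5. The source***

A change of variables in (7) gives $\tilde w(t,\lambda)=w(\tau(t),\lambda)$. With $f=\phi-\tilde\phi\circ\tau^{-1}$, the equality $N=\tilde N$ becomes $\sum_nf(t_n(\lambda))=0$ for all $\lambda>0$.

Suppose that $f\not\equiv0$, and set $t_*=\inf\{t:f(t)\ne0\}$. We can choose $t\ge t_*$ with $f(t)\ne0$ and $\lambda_1(t)<\lambda_2(t_*)$. At $\lambda=\lambda_1(t)$, every zero $t_n(\lambda)$ with $n\ge2$ lies below $t_*$. The sum therefore equals $f(t)\ne0$, a contradiction. This proves (6).

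***Step 6. The clock***

If both reversions are constant, then $\rho_t=(1-t)^r$ and $\tilde\rho_t=(1-t)^{\tilde r}$. Integrating the first identity of (6) over $[t,1)$ and using $\tau(0)=0$ gives $1-\tau(t)=(1-t)^\alpha$ with $\alpha=(\tilde r+1)/(r+1)$. By (5), $(\tau')^2=\tilde a/(a\circ\tau)$ is bounded above and away from zero, so $\alpha=1$.

If both sources are constant, the same formula shows that $\tau'$ is constant. In either case, $\tau$ is the identity and the coefficients coincide. □

***Proof of Proposition 3***

Write $\lambda_n=\lambda_n(0)$, $w_n=w(\cdot,\lambda_n)$, $\Delta=w(0,\cdot)$, and $\mathcal Lu=-(pu')'/\rho$. By (15), the $w_n$ are orthogonal in $L^2(\rho\,\mathrm dt)$, whose norm we denote by $\|\cdot\|$. By (21), it suffices to change $h$ on $[0,c]$ while preserving $\Delta$.

***Step 1. Polynomial bounds***

We show that, for all large $n$,

$$\sup_{t<1}\big(|w_n(t)|+|w_n'(t)|\big)+\frac1{|\dot\Delta(\lambda_n)|}\le C\lambda_n^C. \tag{24}$$

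On $[1-1/\lambda_n,1)$, the bound for $w_n$ and $w_n'$ follows from (12). On the rest of the interval, use (19) with $q=\sqrt{p\rho}$. Our $C^1$ assumption gives $\|E\|\le|q'/q|\le C/(1-t)$, so $|Y|$ changes by at most a power of $\lambda_n$. On this range, $p^{\pm1}$ and $q^{\pm1}$ are also polynomially bounded. This bounds the supremum.

Next, (12) gives $w_n\ge1/2$ on an interval of length $1/(C\lambda_n)$ ending at $1$. Since $\rho_t\ge(1-t)^{\max r}$, we have $\|w_n\|^2\ge\lambda_n^{-C}/C$. Equation (16) completes the proof of (24).

***Step 2. A kernel vanishing after the plateau***

Choose $0<\delta<\min\{2\ell(c)-L,\ \lambda_1^{-1/2}\}$ and a nonzero smooth function $\chi\ge0$ supported in $(-\delta,\delta)$. For a small $\varepsilon>0$, set

$$\Gamma(\lambda)=\int\chi(x)\cos(x\sqrt\lambda)\,\mathrm dx,\qquad f_n=\frac{\varepsilon\,\Gamma(\lambda_n)}{\dot\Delta(\lambda_n)},\qquad F(t,s)=\sum_nf_nw_n(t)w_n(s).$$

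Then $f_1\ne0$. By (18) and (24), $f_n$ decays faster than every power of $n$. We claim that

$$F(t,s)=0\qquad\text{for }t,s\in[c,1). \tag{25}$$

Fix such $t$ and $s$, and define

$$R(\lambda)=\frac{\varepsilon\,\Gamma(\lambda)\,w(t,\lambda)\,w(s,\lambda)}{\Delta(\lambda)}-\sum_n\frac{f_nw_n(t)w_n(s)}{\lambda-\lambda_n}.$$

The poles cancel, so $R$ is entire. Since $|\Delta(\lambda)/(\lambda-\lambda_n)|\le\Delta(-|\lambda|)/\lambda_n$, the product $R\Delta$ has order at most $1/2$, and therefore so does $R$.

At $\lambda=i\xi$, (18) bounds the modulus of the first term by

$$\exp\Big(\big(\delta+L-2\ell(c)+o(1)\big)\sqrt{|\xi|/2}\Big),$$

which decays faster than every power of $|\xi|$. The second term is $O(1/|\xi|)$. The Phragmén–Lindelöf and Liouville theorems give $R\equiv0$. Multiplying by $i\xi$ and letting $\xi\to\infty$ proves (25).

***Step 3. The Gelfand–Levitan transformation***

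Let $W(t)=(|f_n|^{1/2}w_n(t))_{n\ge1}$, regarded as a square-summable column vector. Let $J$ be diagonal with entries $\operatorname{sgn}f_n$, where $\operatorname{sgn}0=1$. By (24), $W$ is $C^2$ on $[0,1)$, and $W$, $W'$, and $\mathcal LW$ are bounded. For small $\varepsilon$, we have $\sup|F|<1$ and can define

$$K(t,s)=-W(t)^\top\Big(J+\int_t^1WW^\top\rho\,\mathrm du\Big)^{-1}W(s).$$

This formula justifies the differentiations below. Since $F(t,s)=W(t)^\top JW(s)$, substitution gives

$$K(t,s)+F(t,s)+\int_t^1K(t,u)F(u,s)\rho_u\,\mathrm du=0. \tag{26}$$

For each $t$, this equation has only one bounded solution, by contraction. We have $K(0,\cdot)=0$ because $W(0)=0$. By (25) and contraction on $[t,1)$, we also have $K(t,s)=0$ for $c\le t\le s$.

Set

$$(\mathcal Ty)(t)=y(t)+\int_t^1K(t,u)y(u)\rho_u\,\mathrm du,\qquad\kappa(t)=K(t,t),\qquad V=\frac{(p\rho\kappa)'}\rho+p\kappa',$$

and $Q(t,u)=(\mathcal L_t-\mathcal L_u)K(t,u)$. For $y=w(\cdot,\lambda)$ or $y=F(\cdot,s)$, differentiating twice and integrating by parts twice gives

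$$\mathcal L\mathcal Ty-\mathcal T\mathcal Ly=Vy+\int_t^1Q(t,u)y(u)\rho_u\,\mathrm du. \tag{27}$$

The boundary terms at $1$ vanish because $p\to0$ while the functions and their first derivatives remain bounded.

Take $y=F(\cdot,s)$. By (26), $\mathcal Ty=-K(\cdot,s)$. Since $\mathcal L_tF=\mathcal L_sF$, the left side of (27) is $-Q(t,s)$. Thus, $Q$ solves (26) with the free term $F(t,s)$ replaced by $V(t)F(t,s)$, and uniqueness gives $Q=VK$. Now taking $y=w(\cdot,\lambda)$ in (27) yields

$$(\mathcal L-V)\mathcal Tw=\lambda\,\mathcal Tw. \tag{28}$$

***Step 4. The new bridge***

Let $\eta=\mathcal T1$, which solves (28) for $\lambda=0$. It equals $1$ at $t=0$ and on $[c,1)$, and it tends to $1$ in $C^1$ as $\varepsilon\to0$. Define

$$\tilde a=a,\qquad\tilde r=r-2(1-t)\frac{\eta'}\eta,\qquad\tilde\sigma^2=\frac{r\sigma^2}{\tilde r}.$$

For small $\varepsilon$, these coefficients are positive and continuous on $[0,1]$. They satisfy $\tilde b=b$, $\tilde\phi=\phi$, $\tilde\rho=\eta^2\rho$, and $\tilde p=\eta^2p$, with $\tilde h=h$ on $[c,1)$.

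By (28), the function $\mathcal Tw/\eta$ solves $(\tilde pu')'=-\lambda\tilde\rho u$. It agrees with $w=\tilde w$ on $[c,1)$, and hence equals $\tilde w$ everywhere. In particular, $\tilde w(0,\cdot)=\Delta$. Both terms in (21) are therefore unchanged, and **Proposition 1** shows that $\tilde S$ has the law of $S$.

Regularity is preserved because $\tilde\phi=\phi$. If $X$ is smooth, the differential equation extends (24) to all derivatives on compact subintervals of $[0,1)$. Then $\eta$, and hence $\tilde X$, is smooth.

***Step 5. Nontriviality and constant reversion***

Suppose that $\tilde X$ is a clock change of $X$. From $\tilde b=b$ and (5), we get $\ell\circ\tau=\ell$, so $\tau$ is the identity. Then $\eta\equiv1$ and $\mathcal Tw_1=w_1$. However, orthogonality of the $w_n$ gives

$$(\mathcal Tw_1-w_1)'(0)=-\frac{f_1\|w_1\|^2\,w_1'(0)}{1+f_1\|w_1\|^2}\ne0,$$

a contradiction.

Finally, if $r$ is constant, define $\tau$ by

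$$\int_{\tau(t)}^1\tilde\rho\,\mathrm ds=(1-t)^{r+1}\int_0^1\tilde\rho\,\mathrm ds.$$

This map is $C^2$ with $\tau'>0$, and it is smooth if $\tilde X$ is. It is affine near $1$, where $\tilde\rho_t=(1-t)^r$. The corresponding clock change of $\tilde X$ therefore has positive continuous coefficients on $[0,1]$. By (6), its reversion is $r$. □

***Proof of Proposition 4***

Here $\lambda_n(t)=\lambda_n/(1-t)$. By (20) and analytic continuation,

$$\Lambda(\lambda):=\log\mathbb E[e^{\lambda S}]=\int_0^1\phi_t\sum_n\frac{\lambda}{\lambda_n-\lambda(1-t)}\,\mathrm dt,\qquad\operatorname{Re}\lambda<\lambda_1. \tag{29}$$

All constants below are uniform over $\mathcal A$.

***Step 1. Upper bound***

Set $m_j=\int_0^1\phi_t(1-t)^j\mathrm dt$ and $Z_j=\sum_n\lambda_n^{-j}\ge\lambda_1^{-j}$. Expanding (29) gives

$$\Lambda(\lambda)=\sum_{j\ge0}Z_{j+1}m_j\lambda^{j+1},\qquad|\lambda|<\lambda_1.$$

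Choose $0<\delta<\lambda_1/4$ so that $|\mathbb E[e^{\lambda S}]-1|\le1/2$ for $|\lambda|\le2\delta$. For $|\lambda|=\delta$, project the sample mean of $e^{\lambda S}$ onto the closed disk of radius $1/2$ about $1$, and let $\hat\Lambda(\lambda)$ be its principal logarithm. Then $\mathbb E|\hat\Lambda(\lambda)-\Lambda(\lambda)|\le CM^{-1/2}$. Inserting $\hat\Lambda$ into Cauchy's coefficient formula and taking real parts gives estimators with

$$\mathbb E|\hat m_j-m_j|\le C^{j+1}M^{-1/2}.$$

The $L^2$ projection of $\phi$ onto polynomials of degree less than $d$ is a linear function of $m_0,\dots,m_{d-1}$. This map has norm at most $C^d$, because the coefficients of the shifted Legendre polynomials grow at most exponentially in the degree. Let $\hat\phi$ be its value at $\hat m_0,\dots,\hat m_{d-1}$. Jackson's approximation theorem gives

$$\mathbb E\|\hat\phi-\phi\|_{L^2}\le Cd^{-m}+C^dM^{-1/2}.$$

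Taking $d$ to be the integer part of a small multiple of $\log M$ proves the upper bound.

***Step 2. Lower bound***

Divide $[3/8,5/8]$ into $2d$ equal intervals, and let $\chi_i$ be a fixed nonzero smooth bump rescaled to the $i$th interval. Consider

$$f=\varepsilon d^{-m}\sum_{i=1}^{2d}z_i\chi_i,\qquad z\in[-1,1]^{2d}.$$

Orthogonality of $f$ to polynomials of degree less than $d$ imposes $d$ homogeneous linear constraints on $z$. A vertex of the resulting polytope has at least $d$ coordinates equal to $\pm1$. For such a vertex, $\|f\|_{L^2}\ge\varepsilon d^{-m}/C$.

For a sufficiently small $\varepsilon$, independent of $d$, the sources $a=1$ and $\tilde a=1+\beta f/(1-t)$ belong to $\mathcal A$. They satisfy $\tilde\phi-\phi=f$.

For real $\xi$, the function $s\mapsto\sum_ni\xi/(\lambda_n-i\xi s)$ is analytic on $|s-1/2|\le1/4$. It is bounded there by $C|\xi|$, because $|\arg s|\le\pi/6$. Its Taylor polynomial of degree $d-1$ thus has error at most $C|\xi|2^{-d}$ on $[3/8,5/8]$. By (29) and orthogonality,

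$$|\tilde\Lambda(i\xi)-\Lambda(i\xi)|\le C|\xi|\,2^{-d}.$$

For either source, (29) and (18) also give

$$\operatorname{Re}\Lambda(i\xi)\le-\frac1{2A\beta}\int_0^1\nu_0(|\xi|s)\,\mathrm ds\le C-\frac{\sqrt{|\xi|}}C.$$

Fourier inversion now shows that $S$ and $\tilde S$ have densities differing uniformly by at most $C2^{-d}$. Their means are bounded, so splitting the half-line at $2^{d/2}$ bounds their total variation distance by $C2^{-d/2}$.

Take $d=\lceil4\log_2M\rceil$. The laws of the two samples are then at total variation distance at most $C/M$. Le Cam's two-point inequality (Chapter 2 in [18]) bounds the minimax risk below by a constant multiple of $\|f\|_{L^2}$, which proves (10). □
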